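# BETWEEN TOTAL AND MAXIMUM LATENCY: TIGHT BOUNDS FOR ONLINE ACKNOWLEDGMENT WITH CONVEX COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online acknowledgment when each acknowledgment pays a fixed fee plus a monotone convex function of the delays of the packets it covers. The sum and the maximum of the delays both admit competitive ratio 2. For the maximum, a correct prediction of the next arrival even gives an optimal schedule.

We show that neither fact extends to the $\ell_p$ norms between them. For every fixed $1<p<\infty$ and inputs of at most $n$ packets, the optimal ratio is $\Theta(\log\log n)$ for deterministic algorithms and $\Theta((\log\log\log n)^{1-1/p})$ for randomized ones. The lower bounds hold even with exact knowledge of the next $n^{1-\varepsilon}$ arrivals, for any fixed $\varepsilon>0$.

Our algorithms use no predictions. For every continuous, monotone, convex cost that is symmetric in the packets, they achieve ratios $O(\log\log n)$ and $O(\log\log\log n)$, both optimal for this class. The best previous bound for the class was $O(\log n)$. For maximum latency weighted by packet priorities in $[1,W]$, the optimal ratios are $\Theta(\log\log W)$ and $\Theta(\log\log\log W)$.

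## 1 INTRODUCTION

A receiver that postpones an acknowledgment may cover several packets with one message, but it makes each of them wait. The online acknowledgment problem (Dooly et al., 2001) asks how to balance these costs without knowing future arrivals. Its two classical objectives charge an acknowledgment either the sum or the maximum of the delays it covers.

Anonymous (2026) argues that the sum hides extreme delays, and studies the maximum with predictions of the next arrival time. The resulting algorithm is $(1+\lambda)$-consistent and $(1+1/\lambda)$-robust. The maximum, however, cannot distinguish one late packet from a thousand, or an urgent packet from a routine one. A designer concerned with tail latency may prefer an $\ell_2$ norm, a weighted maximum, or another convex penalty. This leads to two questions. What worst-case guarantee is possible for such objectives? Do next-arrival predictions improve it?

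We answer both up to constant factors for $\ell_p$ norms, for the weighted maximum, and for the class of symmetric convex costs.

| Latency cost per acknowledgment | Deterministic | Randomized |
|---|---|---|
| Sum or maximum (known) | $2$ | $e/(e-1)$ |
| $\ell_p$ norm, fixed $1<p<\infty$ | $\Theta(\log\log n)$ | $\Theta((\log\log\log n)^{1-1/p})$ |
| Worst symmetric convex cost | $\Theta(\log\log n)$ | $\Theta(\log\log\log n)$ |
| Maximum with priorities in $[1,W]$ | $\Theta(\log\log W)$ | $\Theta(\log\log\log W)$ |

**Contributions.** All costs below are continuous, monotone and convex. Randomized bounds are against an oblivious adversary.

- We show that the greedy algorithm is $O(\log\Phi)$-competitive, where the *spread* $\Phi$ measures how far the cost is from maximum latency (Section 4). Symmetric costs have $\Phi\le n$.
- We give an algorithm, Ladder, with deterministic ratio $O(\log\log\Phi)$ and randomized ratio $O(\log\log\log\Phi)$. On $\ell_p$ norms the same randomized algorithm attains the exponent $1-1/p$ (Theorem 5.1).
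- We prove the matching lower bounds in the table (Theorems 6.1 and 6.2). They allow exact predictions of the next $n^{1-\varepsilon}$ arrivals, or of any fixed number of arrivals in the last row. Such predictions therefore improve these ratios by at most a constant factor.
- We show that, up to scaling, the maximum is the only monotone symmetric norm for which knowing the next arrival gives ratio 1 (Proposition 6.4).

## 2 Related Work

**Online acknowledgment and latency objectives.** Dooly et al. (2001) established the deterministic ratio 2 for the sum and the maximum. The randomized ratio is $e/(e-1)$ for the sum (Seiden, 2000; Karlin et al., 2001). It is also $e/(e-1)$ for the maximum, even in multi-level aggregation (Lu et al., 2026). Albers & Bals (2005) instead charge one maximum over the whole input.

The closest work is by Bhore et al. (2026), who allow any monotone cost per acknowledgment. They refute a claim of Dooly et al. that the greedy algorithm is always 2-competitive, and prove a tight deterministic ratio of $\Theta(\log n)$. Their lower bounds use nonconvex costs. They also obtain ratio 2 when a single $\ell_p$ norm is applied to all delays in the input. That objective differs from ours, which charges a norm at each acknowledgment.

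**Parking permits.** Our covering subroutine comes from the parking permit problem of Meyerson (2005); see also Fotakis & Koutris (2011) and Coester & Turoczy (2026). Bhore et al. already connect that problem to acknowledgment. We use Meyerson's threshold rounding and standard primal–dual updates (Buchbinder & Naor, 2009). Our deterministic adversary, like those of Dooly et al. and Bhore et al., waits for an acknowledgment before it continues.

**Predictions and lookahead.** Dooly et al. showed that one packet of lookahead gives optimality for the maximum, while constant lookahead does not improve the deterministic ratio for the sum. Anonymous (2026) makes the first result robust to errors. Bamas et al. (2020) and Im et al. (2023) use richer predictions for the sum. Christou et al. (2026) prove constant lower bounds for capacitated batching with lookahead. We handle advice by independent repetition, following Mikkelsen (2016).

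**Our focus.** The new ingredients are a bound on how many waiting budgets can be relevant at once under convexity, a decay rule that yields the exponent $1-1/p$, and hard inputs for norms that hide their structure from lookahead.

## 3 Model and Preliminaries

Packets arrive at times $a_1\le a_2\le\cdots$, and there are at most $n$ of them. As in Bhore et al. (2026), arrivals may be simultaneous. An acknowledgment at time $\theta$ covers all pending packets, including those arriving at $\theta$. It costs $1+f(d)$, where $d_i=\theta-a_i$ for covered packets and $d_i=0$ for the others. Every packet must be acknowledged, and the goal is to minimize the total cost. A fee other than 1 can be absorbed into $f$.

**Latency costs.** Throughout, $f$ is continuous, coordinatewise nondecreasing and convex, with $f(0)=0$. It may depend on attributes that packets reveal on arrival. The algorithm can evaluate $f$ on the packets it has seen. Convexity gives

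$$f(\kappa d)\ge \kappa f(d)\qquad(\kappa\ge1).\tag{1}$$

**Spread.** We say that $f$ has *spread* at most $\Phi$ on an input if, in a suitable unit of time,

$$\max_i d_i\ge1\ \Rightarrow\ f(d)\ge1,\qquad \max_i d_i<1/\Phi\ \Rightarrow\ f(d)<1 .$$

The *weighted maximum* $\max_i\pi_id_i$, with priorities $\pi_i\in[1,W]$, has spread at most $W$.

Every nonzero symmetric $f$ has spread at most $n$. Indeed, convexity and symmetry give $f(d)\le f(\|d\|_1\mathbf e_1)$. So $f$ is unbounded along $\mathbf e_1$, and we can choose the unit with $f(\mathbf e_1)=1$. If $\max_i d_i<1/n$, then $f(d)\le\|d\|_1<1$.

**Performance measures.** An algorithm is $r$-competitive if its expected cost is at most $r\cdot\mathrm{OPT}$ on every input, where OPT is the offline optimum. In asymptotic bounds, $\log x$ means $\max\{1,\ln x\}$.

**Learning-augmented model.** An algorithm with *lookahead $k$* always knows the exact arrival times and priorities of the next $k$ packets. Lookahead 1 corresponds to error-free predictions in the model of Anonymous (2026). A lower bound with lookahead is thus a lower bound on consistency, with no robustness requirement. An algorithm with *$s$ advice bits* also receives an $s$-bit string, which may depend on the whole input and on its random choices.

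## 4 The Greedy Algorithm and Its Phases

Greedy acknowledges when the latency cost of the pending packets reaches 1. Call its batches *phases*, numbered $1,\dots,T$. Its cost is $2T$.

Phase $t$ runs from its first arrival $\alpha_t$ to its acknowledgment $\beta_t$. In the unit of time from the definition of spread, its duration satisfies

$$\tau_t:=\beta_t-\alpha_t\in[1/\Phi,1].$$

For an interval of phases $I=[u,v]$, let $F(I)$ be the latency cost of acknowledging all its packets at time $\beta_v$. Then $F$ is monotone under inclusion and equals 1 on singletons.

**Lemma 4.1.** *There is a partition $\mathcal P$ of $[T]$ into intervals with $\sum_{I\in\mathcal P}F(I)\le\mathrm{OPT}$.*

*Proof.* If OPT acknowledges during $[\alpha_t,\beta_t]$, make $\{t\}$ a part and charge it to that acknowledgment's fee. These time intervals are disjoint. Group the other phases by the next acknowledgment of OPT. Each group is an interval $I$, and that acknowledgment has latency cost at least $F(I)$. □

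Convexity implies that many phases can be merged cheaply only if their durations shrink. Put $N=2+\ln\Phi$.

**Lemma 4.2.** *Let $I=[u,v]$ satisfy $F(I)\le c$, and put $R_t=\tau_t+\dots+\tau_v$. For $u\le t\le t+j\le v$,*

$$\tau_t\ge R_t/c,\qquad R_{t+j}\le e^{-j/c}R_t,\qquad R_u\le c,\qquad |I|\le Nc .$$

*Proof.* Let $d$ be the delay vector of phase $t$ at time $\beta_t$. It has $f(d)=1$ and entries at most $\tau_t$. At time $\beta_v$, a packet $i$ of this phase has delay

$$d_i+\beta_v-\beta_t\ \ge\ d_i\,\frac{\beta_v-\alpha_t}{\tau_t}\ \ge\ d_i\,\frac{R_t}{\tau_t}.$$

By (1), $c\ge R_t/\tau_t$. Hence $R_{t+1}\le(1-1/c)R_t$, and $R_u\le c\tau_u\le c$.

For the last claim, note that $\lceil c\rceil\le 2c$, so we may assume $|I|\ge\lceil c\rceil$. For $t=v-\lceil c\rceil+1$ we get $c/\Phi\le R_t\le ce^{-(t-u)/c}$. Thus $|I|\le c\ln\Phi+\lceil c\rceil\le Nc$. □

The two lemmas give

$$T\le N\cdot\mathrm{OPT},\tag{2}$$

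so Greedy is $O(\log\Phi)$-competitive.

## 5 Ladder: An Algorithm for Convex Latency Costs

Ladder simulates Greedy and looks for runs of phases that could share an acknowledgment.

For each *class* $l\ge1$, put $c_l=25^l$. Partition the phases from left to right into *class-$l$ blocks*, extending each block for as long as $F\le c_l$. A block is *long* if it has more than $625c_l$ phases. Its *core* is what remains after its first $625c_l$ phases are removed.

Let $A_t$ be the set of classes that have a core containing phase $t$. It is finite and known at time $\beta_t$. At that time, Ladder makes sure that $t$ lies in a purchased set. A class-$l$ core has price $c_l$, and the singleton $\{t\}$ has price 1. Each phase has a variable $y_t$, initially 0, and $y(S)=\sum_{t\in S}y_t$.

**Ladder Algorithm**

At time $\beta_t$, apply one of the two purchase rules (the same one throughout), followed by the acknowledgment rule.

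- **Deterministic purchase.** If $t$ lies in no purchased set, raise $y_t$ until some set $S\ni t$ has $y(S)$ equal to its price. Buy $S$.
- **Randomized purchase.** Keep variables $x_l$, initially 0, and one threshold $\xi$, uniform in $(0,1]$ and drawn at the start.
  1. Halve $x_l$ for each class $l$ in which a block begins at $t$.
  2. While $y_t+\sum_{l\in A_t}x_l<1$, raise $y_t$, and raise each $x_l$ with $l\in A_t$ at rate $dx_l/dy_t=(x_l+1/|A_t|)/c_l$.
  3. Put $z_l(t)=x_l$ for $l\in A_t$ and $z_l(t)=0$ otherwise. If $\xi$ lies in $J_l(t):=\big(\sum_{j>l}z_j(t),\sum_{j\ge l}z_j(t)\big]$, buy the current class-$l$ core unless it is already owned. If $\xi$ lies in no $J_l(t)$, buy $\{t\}$.
- **Acknowledgment.** If no *hold* is in progress, acknowledge any pending packets, choose a purchased set $S\ni t$, and start a hold. The hold ends with an acknowledgment when the pending latency cost reaches twice the price of $S$.

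Both purchase rules keep $y_t\le1$, and the randomized rule keeps $x_l\le 1$. Neither needs to know $n$ or $\Phi$.

### 5.1 Competitive Analysis of Ladder

**Theorem 5.1.** *Let $f$ be a latency cost as in Section 3, with spread at most $\Phi$. With absolute implied constants:*

1. *Deterministic Ladder is $O(\log\log\Phi)$-competitive.*
2. *Randomized Ladder is $O(\log\log\log\Phi)$-competitive.*
3. *If $f$ is an $\ell_p$ norm with $1\le p<\infty$, randomized Ladder is $O((\log\log\log\Phi)^{1-1/p})$-competitive.*

The main step is to show that most phases lie in few long blocks. Let $g(t)\ge|A_t|$ be the number of long blocks, over all classes, that contain $t$.

**Lemma 5.2** (Appendix §A.1)**.** *There is an integer $K\ge 2$ with $K=O(\log N)$ such that $\sum_t(g(t)-K)_+\le T/N\le\mathrm{OPT}$.*

**Proof sketch.** By Lemma 4.2, durations inside a long class-$l$ block are very uneven at scale $c_l$. Unevenness at many scales pushes a typical duration exponentially far below the local average. But the largest long block around a phase keeps its duration within a factor $\mathrm{poly}(N)$ of that average, outside a small exceptional set. This leaves room for only $O(\log N)$ scales.

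*Proof of Theorem 5.1.* Write $Y=\sum_ty_t$.

**From purchases to acknowledgments.** If no hold is in progress at time $\beta_t$, then $t=1$ or a hold ended in $(\beta_{t-1},\beta_t]$. Only packets of phase $t$ are pending, so acknowledging them costs at most 2.

Suppose the new hold uses a set $S$ of price $c$ whose last phase is $v$. Up to time $\beta_v$, the pending latency cost is at most $F(S)\le c$. The hold therefore lasts beyond $\beta_v$, and $S$ is never used again. The two acknowledgments cost at most $2+1+2c\le5c$. Pending latency grows without bound, so every packet is eventually acknowledged. Hence Ladder pays at most five times the total price of its purchases.

**Deterministic purchases.** Every set satisfies $y(S)\le\mathrm{price}(S)$, with equality for purchased sets. By Lemma 5.2, the total price is at most

$$\sum_ty_t(1+g(t))\le(K+1)Y+\mathrm{OPT}.$$

Take $I\in\mathcal P$ and the least $l\ge1$ with $c_l\ge F(I)$, so that $c_l\le25F(I)$. A class-$l$ block that starts inside $I$ reaches the end of $I$. Thus $I$ meets at most two such blocks. Each carries $y$-mass at most $625c_l$ outside its core and $c_l$ inside it. So $y(I)=O(F(I))$, and $Y=O(\mathrm{OPT})$. This proves part 1.

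**Randomized purchases: rounding.** We show that the expected total price is at most $33Y$.

The singleton $\{t\}$ is bought with probability at most $y_t$. Distinct class-$l$ cores are never adjacent, so a class-$l$ core is bought at $t$ only if $\xi\in J_l(t)\setminus J_l(t-1)$. This has probability at most $2\sum_{j\ge l}|z_j(t)-z_j(t-1)|$. Since $\sum_{l\le j}c_l\le2c_j$, the expected price of all cores is at most

$$4\sum_jc_j\sum_t|z_j(t)-z_j(t-1)| .$$

Let $\Delta_j$ be the total amount by which step 2 raises $x_j$. Because of the halving, the values of $x_j$ at the ends of the class-$j$ blocks sum to at most $2\Delta_j$. Within a block, $z_j$ starts at 0 and never decreases. Its total variation is therefore at most $4\Delta_j$.

In step 2, $\sum_jc_jx_j$ grows at rate at most 2, so $\sum_jc_j\Delta_j\le2Y$. The cores thus have expected price at most $32Y$.

**Randomized purchases: bounding $Y$.** Call $t$ *crowded* if $g(t)>K$. By Lemma 5.2, crowded phases contribute at most OPT to $Y$. Let $y'(I)$ be the contribution of the other phases of $I$, and put $\Lambda=\ln(K+1)\ge1$.

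Suppose $I$ meets $q$ blocks of class $l$. The quantity $\ln(x_l+1/K)$ stays in an interval of length $\Lambda$. It decreases only at a halving, and then by at most $\ln2$. In an uncrowded phase $t$ of a class-$l$ core, it increases by at least $y_t/c_l$. At most $625c_lq$ phases of $I$ lie outside these cores. Hence, for every $l\ge1$,

$$y'(I)\le c_l(\Lambda+626q).\tag{3}$$

Choosing $l$ as in the deterministic case gives $y'(I)=O(\Lambda F(I))$. Summing over $\mathcal P$ proves part 2.

**The $\ell_p$ norm.** Here $F(I)^p\ge\sum_iF(I_i)^p$ for disjoint subintervals $I_i\subseteq I$. If $F(I)\le\Lambda^{1/p}$, it follows that

$$y'(I)\le|I|\le F(I)^p\le\Lambda^{1-1/p}F(I).$$

Otherwise, take the least $l\ge1$ with $c_l\ge\Lambda^{-1/p}F(I)$. Then $c_l\le25\Lambda^{-1/p}F(I)$. Consider the class-$l$ blocks meeting $I$, other than the first and last. Each of them, together with the phase after it, lies in $I$ and has $F>c_l$. Taking alternate blocks gives disjoint intervals, so

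$$q\le2+2(F(I)/c_l)^p\le4\Lambda .$$

Now (3) gives $y'(I)=O(\Lambda^{1-1/p}F(I))$. Summing over $\mathcal P$ proves part 3. □

## 6 Limitations of Next-Arrival Predictions

We now match Theorem 5.1, even against algorithms with perfect predictions. One of the bounds uses the *weak $\ell_2$ norm*, the symmetric norm

$$\|d\|_*=\max_{j\ge1}\ j^{-1/2}\cdot(\text{sum of the $j$ largest entries of }d).$$

**Theorem 6.1** (Appendix §A.3)**.** *Fix $1<p<\infty$ and $\varepsilon>0$. Under the $\ell_p$ norm, on inputs of at most $n$ packets, every deterministic algorithm with lookahead $k\le n^{1-\varepsilon}$ has ratio $\Omega(\log\log n)$. Under the weighted maximum, every deterministic algorithm with any fixed lookahead has ratio $\Omega(\log\log W)$.*

**Proof sketch.** The adversary releases bursts of rapidly increasing size at rapidly shrinking intervals. Waiting costs after different bursts then combine in $\ell_p$ when the bursts share an acknowledgment. A stream of cheap packets fills the lookahead. Each burst is released only after the previous one is acknowledged, so the algorithm pays the sum of its waiting costs. The optimum acknowledges before the most expensive waits and merges the rest.

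**Theorem 6.2** (Appendix §A.4)**.** *Fix $1<p<\infty$ and $\varepsilon>0$. Consider randomized algorithms with lookahead $k\ge1$ and $s$ advice bits. On inputs of at most $n$ packets, if $k(s+1)\le n^{1-\varepsilon}$, their ratio is $\Omega((\log\log\log n)^{1-1/p})$ under the $\ell_p$ norm and $\Omega(\log\log\log n)$ under the weak $\ell_2$ norm. Under the weighted maximum, it is $\Omega(\log\log\log W)$ for any fixed $k$ and $s$.*

**Proof sketch.** The normalized gaps between bursts are drawn independently with tail $1/j$. Every waiting threshold then has the same expected charge per burst. The optimum exploits windows in which the gaps are unusually small. Such windows are rare at any one scale, but most bursts lie in one at some scale.

Together with Theorem 5.1, these bounds give the last three rows of the table in Section 1. They also identify the two classical objectives as exceptions.

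**Corollary 6.3.** *For $1\le p\le\infty$, the $\ell_p$ objective admits a constant competitive ratio if and only if $p\in\{1,\infty\}$. This remains true with randomization and any fixed lookahead.*

Finally, the optimality of next-arrival predictions, on which the algorithm of Anonymous (2026) rests, singles out the maximum.

**Proposition 6.4.** *Let $f$ be a monotone symmetric norm with $f(\mathbf e_1)=1$. An algorithm with lookahead 1 can be 1-competitive if and only if $f=\ell_\infty$.*

*Proof.* Sufficiency is due to Dooly et al. (2001). If $f\neq\ell_\infty$, some all-ones vector, say of length $m$, has norm $\varphi>1$. Choose $x$ with $\varphi x$ slightly below 1.

The first input has $m$ packets at time 0 and one at time $x$. The second adds a packet at time $x+\frac12$. They are indistinguishable before time $x$.

On the first input, $\mathrm{OPT}\le 1+\varphi x<2$, so a 1-competitive algorithm almost surely does not acknowledge before $x$. On the second, it then pays at least $\min\{2+\varphi x,\ 1+\varphi(x+\frac12)\}>\frac52$. Acknowledging at times $0$ and $x+\frac12$ costs only $\frac52$. □

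### REPRODUCIBILITY STATEMENT

The results are theoretical, and no experiments were run. Section 3 lists the assumptions. Every proof sketch is completed in Appendix A. Constants have not been optimized.

# A Omitted Proofs

## A.1 Proof of Lemma 5.2

We use two standard tools from analysis: shifted grids, and a Hellinger-type estimate for averages over nested cells.

**Grids.** For $j\ge0$ and $m\in\mathbb Z$, the *cells of level $j$* in the first and second grid are, respectively, the integer intervals

$$25^jm+[0,\,25^j-1]\qquad\text{and}\qquad 25^jm+\Big[-\tfrac{25^j-1}{2},\,\tfrac{25^j-1}{2}\Big].$$

In either grid, a cell of level $j+1$ is the union of 25 *children* of level $j$. For $l\ge1$, call a cell $D$ of level $l+2$ *marked* if it shares at least $|D|/4$ phases with some class-$l$ block.

**Step 1: long blocks produce marked cells.** Suppose $t$ lies in a long class-$l$ block. We claim that one of its two cells of level $l+2$ is marked.

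Write $25^{l+2}=4h+1$. If $t\bmod 25^{l+2}$ lies in $[h,3h]$, its cell in the first grid contains $[t-h,t+h]$. Otherwise $t$ is within $h$ of a multiple of $25^{l+2}$, and its cell in the second grid contains that interval. The block has more than $4h+1$ phases, so it contains $[t-h,t]$ or $[t,t+h]$. This proves the claim.

**Step 2: marked cells are uneven.** For a cell $D\subseteq[T]$, let $\mu(D)$ be the mean of $\tau_t$ over $D$. For each child $E$, let $\sigma_E=\mu(E)/(25\mu(D))$ be its share of the total duration. By Cauchy–Schwarz,

$$\eta(D):=\frac1{25}\sum_E\sqrt{\frac{\mu(E)}{\mu(D)}}=\sum_E\sqrt{\frac{\sigma_E}{25}}\le1 .$$

If $D$ is marked and has level $l+2$, five consecutive children lie in one class-$l$ block. Each has $25c_l$ phases. By Lemma 4.2, the total duration of the last four is at most $e^{-25}/(1-e^{-25})\le e^{-24}$ times that of the first. Applying Cauchy–Schwarz separately to these four children and the other 21 gives

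$$\eta(D)\le\sqrt{21/25}+\sqrt{4e^{-24}/25}<0.92 .$$

Let $m_D(t)$ count the marked cells $E$ in the grid of $D$ with $t\in E\subseteq D$. Then

$$\sum_{t\in D}\sqrt{\tau_t}\;0.92^{-m_D(t)}\le|D|\sqrt{\mu(D)} .\tag{4}$$

This is an equality at level 0. For the inductive step, the right sides for the children sum to $\eta(D)|D|\sqrt{\mu(D)}$, and $\eta(D)$ absorbs the extra factor $1/0.92$ when $D$ is marked.

**Step 3: a tail bound within one block.** Fix an integer $r\ge1$ and a long block $B$ of class $L$. Let $U$ be the set of $t\in B$ that have $g(t)\ge r$ and lie in no long block of higher class. We show that

$$|U|=O(Ne^{-r/40})\,|B| .\tag{5}$$

We may assume $U\ne\emptyset$, so $L\ge r$. Put $j=\lfloor r/100\rfloor$, and consider the cells of level $L-j$. They have length $\ell=c_L/25^j$. Define $R_t$ for $B$ as in Lemma 4.2. Call such a cell $D=[u,v]$ *regular* if $D\subseteq B$ and $R_u\le2R_v$.

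In each grid, set aside the at most two cells that meet $B$ without lying in it, and the last cell that lies in $B$. On all remaining cells in $B$ we have $\ell/\Phi\le R_t\le c_L$. Across each irregular one, $R_t$ falls by a factor of more than 2. Hence at most $3+\log_2(25^j\Phi)$ irregular cells of each grid meet $B$. The number of phases they contain is

$$O(N+j)\,25^{-j}c_L=O(Ne^{-r/40})\,|B| .$$

If $D=[u,v]$ is regular and $t\in D$, Lemma 4.2 gives

$$\tau_t\ge\frac{R_v}{c_L}\ge\frac{R_u}{2c_L}\ge\frac{\ell\,\mu(D)}{2c_L}=\frac{\mu(D)}{2\cdot25^j}.\tag{6}$$

Now let $t\in U$ have both of its cells of level $L-j$ regular. It lies in long blocks of at least $r-j-2$ classes $l\le L-j-2$. By Step 1, one of the two cells $D$ has $m_D(t)\ge(r-j-2)/2$. By (4) and (6), the fraction of phases in a regular cell with this property is at most

$$\sqrt2\cdot5^j\cdot0.92^{(r-j-2)/2}=O(e^{-r/40}),$$

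because $0.495\ln(1/0.92)-0.01\ln5>1/40$. Summing over the regular cells of both grids proves (5).

**Step 4: summing over blocks.** The long blocks have total length $\sum_tg(t)$. So (5) gives

$$|\{t:g(t)\ge r\}|=O(Ne^{-r/40})\sum_tg(t).$$

Put $X=\sum_t(g(t)-K)_+$. Summing over $r>K$ yields

$$X\le CNe^{-K/40}(KT+X)$$

for an absolute constant $C$. Choose $K\ge2$ with $K=O(\log N)$ and $CNKe^{-K/40}\le1/(2N)$. Then $X\le T/(2N)+X/2$, so $X\le T/N$. Inequality (2) completes the proof. □

## A.2 The Hard Inputs

Fix the lookahead $k\ge1$ and an integer $M\ge4$. Put $H=M^2$ and $Q=4M^5$.

An input consists of *rounds*. Round $i$ has a length $w_i\in\{1,\dots,H\}$ and *ticks* $0,1,\dots,w_i$, spaced $\delta_i$ apart. Its last tick is tick 0 of the next round. The input stops after round $M$, or earlier after the first round of length $H$.

At every tick, $k$ *clock packets* arrive. At tick 0 of round $i$, they are followed, at the same instant, by *burst $i$*. The parameters depend on the objective.

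- **$\ell_p$ norm.** Burst $i$ has $n_i=k\lceil Q^p\rceil^i$ packets, and $\delta_i=n_i^{-1/p}$.
- **Weak $\ell_2$ norm.** Use the same parameters with $p=2$.
- **Weighted maximum.** Clock packets have priority 1. Burst $i$ is one packet of priority $Q^i$, and $\delta_i=Q^{-i}$.

In each case $\delta_{i+1}\le\delta_i/Q$, and burst $i$ alone has latency cost $b$ after waiting for time $b\delta_i$. There are at most $kM^{O(M)}$ packets, and priorities are at most $M^{O(M)}$. From here on, constants may depend on $p$.

Put $q=p$ in the first case and $q=\infty$ in the other two, and let $\gamma=1-1/q>0$. Define

$$V(w)=\min\sum_{[i,j]}\big(1+\|(w_i,\dots,w_{j-1})\|_q\big),$$

where the minimum is over partitions of the rounds into intervals $[i,j]$. A singleton contributes 1.

**Lemma A.1.** $\mathrm{OPT}\le10V(w)$.

*Proof.* For each part $[i,j]$, acknowledge at tick 0 of round $j$. Acknowledge once more at the final tick.

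There are at most $2M^3k$ clock packets, and the input lasts for time at most $2M^2\delta_1$. By the choice of $Q$, the clock packets in any batch have norm at most 1. For the weak norm, this uses $\|\cdot\|_*\le\|\cdot\|_2$.

In the batch for $[i,j]$, burst $j$ has no delay. Burst $h<j$ has delay at most $w_h\delta_h+H\sum_{u>h}\delta_u\le2w_h\delta_h$. Under the $\ell_p$ norm or the weighted maximum, the bursts therefore have norm at most $2\|(w_i,\dots,w_{j-1})\|_q$.

For the weak norm, let $\bar w=\|(w_i,\dots,w_{j-1})\|_\infty$. The $m$ largest burst delays sum to at most

$$2\bar w\sum_h\frac{\min\{m,n_h\}}{\sqrt{n_h}}\le8\bar w\sqrt m ,$$

since the terms with $n_h\le m$ and those with $n_h>m$ form two geometric series.

By the triangle inequality, each batch costs at most $2+8\|(w_i,\dots,w_{j-1})\|_q$. The final acknowledgment costs at most 2. □

Fix a deterministic algorithm with lookahead $k$. Given $w_1,\dots,w_{i-1}$, let $b_i$ be the largest $b\in\{0,\dots,H-1\}$ such that, when $w_i=H$, burst $i$ is not acknowledged strictly before tick $b$ of round $i$. Define the *charge* of round $i$ as

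$$Z_i=(b_i+1)\,\mathbf 1[w_i>b_i].$$

**Lemma A.2.** *If $Z_i>0$, the acknowledgment covering burst $i$ costs at least $Z_i$ and covers no later burst. Hence the algorithm pays at least $\sum_iZ_i$.*

*Proof.* During a round, the lookahead shows only the clock packets of the next tick. If $w_i>b_i$, the algorithm's observations before tick $b_i+1$ are therefore the same as for $w_i=H$. Burst $i$ waits at least $b_i$ ticks, so its acknowledgment costs at least $1+b_i$.

If $b_i<H-1$, this acknowledgment precedes tick $b_i+1$, and hence the next burst. If $b_i=H-1$, then $w_i=H$ and there is no next burst. □

## A.3 Proof of Theorem 6.1

Choose $w_i=b_i+1$ in every round. By Lemma A.2, the algorithm pays at least $S=\sum_iw_i$. The stopping rule gives $S\ge M$. We show that $V(w)=O(S/\log M)$, using the dyadic argument behind Stechkin's inequality.

Let $w_1^*\ge w_2^*\ge\cdots$ be the sorted lengths, padded with zeros. Put $\sigma_h=2^hw^*_{2^h}$, so that $\sum_{h\ge0}\sigma_h\le2S$.

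For $j\ge0$, end a part at each of the $2^j-1$ longest rounds (at every round, if there are fewer) and at the last round. There are at most $2^j$ parts. Hölder's inequality, followed by the triangle inequality over dyadic ranges of indices, gives

$$V(w)\le2^j+2^{j\gamma}\big\|(w_i^*)_{i\ge2^j}\big\|_q\le2^j+\sum_{h\ge j}2^{-(h-j)\gamma}\sigma_h .$$

Averaging over $0\le j<J:=\lfloor\frac12\log_2M\rfloor$ yields

$$V(w)\le\sqrt M+\frac{2S}{J(1-2^{-\gamma})}=O\Big(\frac S{\log M}\Big).$$

By Lemma A.1, the ratio is $\Omega(\log M)$.

For the $\ell_p$ norm, take $M=\lfloor\sqrt{\ln n}\rfloor$. The input has at most $kn^{o(1)}\le n$ packets for large $n$. For the weighted maximum, take $M=\lfloor\sqrt{\ln W}\rfloor$. All priorities are then at most $W$ for large $W$. □

## A.4 Proof of Theorem 6.2

Let $\omega_1,\dots,\omega_M$ be independent positive integers with $\Pr[\omega_i\ge j]=1/j$ for $j=1,2,\dots$. Use the lengths $w_i=\min\{\omega_i,H\}$. Shortening rounds or removing a suffix cannot increase $V$, so $V(w)\le V(\omega)$.

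The next lemma covers most rounds by rare windows at many scales. The same idea, with the same form of exponent, appears in the study of stable processes by Taylor & Wendel (1966).

**Lemma A.3.** *For an integer $\lambda\ge2$, let $J=\lceil2\lambda e^\lambda\rceil$, $\Gamma=J\lambda^2$ and $M=\lambda\Gamma^J$. Then $\mathbb E\,V(\omega)=O(M\lambda^{-\gamma})$ and $\log\log M=O(\lambda)$.*

*Proof.* The second claim is immediate. For the first, write $\omega_I$ for the restriction of $\omega$ to a set $I$ of rounds. There is a constant $C\ge1$ such that, for every integer $x\ge1$,

$$\Pr[\|\omega_I\|_q>x]\le2C|I|/x,\tag{7}$$

$$\Pr\big[\|\omega_I\|_q\le(4C\lambda)^{1/q}x\big]\ge e^{-\lambda}/2\qquad\text{if }|I|\le\lambda x.\tag{8}$$

Indeed, some entry exceeds $x$ with probability at most $|I|/x$. No entry does with probability $(1+1/x)^{-|I|}\ge e^{-|I|/x}$. This settles $q=\infty$. For $1<q<\infty$,

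$$\mathbb E\big[\omega_i^q\,\mathbf 1[\omega_i\le x]\big]\le\sum_{j\le x}j^{q-2}\le Cx^{q-1}.$$

Markov's inequality for the truncated sum gives (7). If $|I|\le\lambda x$, then conditioned on all entries being at most $x$, the mean of $\|\omega_I\|_q^q$ is at most $2C\lambda x^q$. Markov's inequality now gives (8).

For $0\le j\le J$, split the rounds into consecutive *windows* of level $j$, each of length $\lambda\Gamma^j$. These partitions are nested. Call a window $I$ of level $j\ge1$ *calm* if

$$\|\omega_I\|_q\le\big(1+(4C\lambda)^{1/q}\big)\Gamma^j .$$

Fix a round, and let $I_0\subset\dots\subset I_J$ be its windows. The $J$ events

$$\|\omega_{I_j\setminus I_{j-1}}\|_q\le(4C\lambda)^{1/q}\Gamma^j\qquad(1\le j\le J)$$

are independent. By (8), they all fail with probability at most $\exp(-Je^{-\lambda}/2)\le e^{-\lambda}$. By (7), the probability that $\|\omega_{I_{j-1}}\|_q>\Gamma^j$ for some $j$ is at most $2CJ\lambda/\Gamma=2C/\lambda$. So the round lies in a calm window with probability $1-O(1/\lambda)$.

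Partition the rounds into maximal calm windows and singletons. A calm window contributes $O(\lambda^{-\gamma})$ per round to $V$. The expected number of singletons is $O(M/\lambda)$. □

**The algorithm's cost.** Fix a deterministic algorithm without advice. Given the earlier rounds, and given that round $i$ takes place,

$$\mathbb E Z_i=(b_i+1)\Pr[\omega_i\ge b_i+1]=1 .$$

All $M$ rounds take place with probability at least $1-M/H\ge\frac12$. The total charge therefore has mean at least $M/2$, and it lies in $[0,MH]$.

**Advice and randomization.** Concatenate $\nu=8H^2(s+1)$ independent copies of the input, separated by idle periods of length $H$. Fix the random choices and an advice string. This gives a deterministic algorithm. Define its charges in each copy as before, and let $Z$ be their total.

The proof of Lemma A.2 applies within each copy, so an acknowledgment is charged at most once per copy. Suppose it is charged in $j+1\ge2$ copies. Then one of its packets waited for time at least $jH$, while its charges total at most $(j+1)H$. All three objectives dominate the maximum delay. Hence the algorithm pays at least $Z/2$.

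Given the earlier copies, the charge of each copy has mean at least $M/2$. The Azuma–Hoeffding inequality gives

$$\Pr[Z\le\nu M/4]\le\exp\Big(-\frac{2\nu(M/4)^2}{(MH)^2}\Big)=e^{-(s+1)} .$$

With probability at least $\frac12$, all $2^s$ advice strings therefore have $Z>\nu M/4$. Averaging over the random choices, the algorithm's expected cost is at least $\nu M/16$.

Take $M$ as in Lemma A.3. By Lemmas A.1 and A.3, $\mathbb E\,\mathrm{OPT}=O(\nu M\lambda^{-\gamma})$. So some input in the support has ratio $\Omega(\lambda^\gamma)$.

**Parameters.** The input has at most $k(s+1)M^{O(M)}$ packets. For the $\ell_p$ and weak $\ell_2$ norms, take the largest $\lambda$ with $M\le\sqrt{\ln n}$. For large $n$ there are at most $n$ packets, and $\lambda=\Omega(\log\log\log n)$. For the weighted maximum, take the largest $\lambda$ with $M\le\sqrt{\ln W}$. For large $W$ the priorities are at most $W$, and $\lambda=\Omega(\log\log\log W)$. Since $\gamma=1-1/p$ for the $\ell_p$ norm and $\gamma=1$ for the other two objectives, the theorem follows. □
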